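# Private Learning without Sampling Error: Optimal Simulation of Gaussian Population Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that privacy noise can replace sampling error instead of adding to it. An analyst asks for the population means of $T$ adaptively chosen $d$-dimensional statistics. We give a polynomial-time mechanism, satisfying $(\varepsilon,\delta)$-user-level differential privacy, whose whole transcript is within total variation distance $\beta$ of the true population means plus independent $\mathcal N(0,\sigma^2I_d)$ noise. The data need not be Gaussian, and their covariance need not be known. With $n\ge\widetilde\Omega(1/\varepsilon)$ users, it suffices to take
$$\sigma=\widetilde O\Big(\frac V{\sqrt n}+\frac{R\sqrt T}{n\varepsilon}\Big),$$
where $R$ bounds the spread of one statistic and $V^2$ bounds the top eigenvalue of their joint covariance. The dependence on $d$ and $1/\beta$ is polylogarithmic, and both terms are necessary. Consequently, any first-order method can be run privately on reused users so that its iterates have, up to $\beta$, the law of the same noisy method run on the population. This covers nonconvex losses and, after clipping, heavy-tailed gradients. When the gradients have effective rank at least $n\varepsilon^2$, the usual amount of privacy noise suffices, up to logarithms.

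## 1 Introduction

Private estimation and optimization share one primitive. There are $n$ users, whose records $x_1,\dots,x_n$ are drawn independently from an unknown distribution $P$. A record may be a block of $m$ observations. In round $t$, an analyst chooses a query $q_t$ with values in $\mathbb R^d$, such as a user's average gradient at the current iterate, and requests $\mu_t=\mathbb E_Pq_t(x)$. The analyst would like to receive
$$a_t=\mu_t+\sigma g_t,\qquad g_1,\dots,g_T\ \text{ i.i.d. }\ \mathcal N(0,I_d).\tag{1}$$
We call (1) the *Gaussian population oracle*. Its answers are unbiased, its errors average out, its confidence regions are exact, and it has no sample to overfit.

The Gaussian mechanism instead perturbs the *empirical* mean. Its answers contain a sampling error whose law is unknown. That error persists across rounds, and later queries can correlate with it. Much of private learning theory goes into containing this effect. For example, Lowy (2026) obtains the optimal user-level rates for heavy-tailed stochastic convex optimization (SCO) by reducing to regularized empirical problems and then bounding the clipping bias along adaptive iterates. That argument needs convexity, and it needs moment bounds on the supremum of the gradient over the domain.

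We remove the effect altogether, by implementing (1) from a finite sample.

### 1.1 Our contributions

Call an analyst *$(R,V)$-admissible* for $P$ if, whatever answers it receives, its queries satisfy
$$\mathbb E_P\exp\big(\|q_t(x)-\mu_t\|/R\big)\le e\quad\text{for all }t,\qquad \operatorname{Cov}_P\big(q_1(x),\dots,q_T(x)\big)\preceq V^2I_{dT}.\tag{2}$$
The mechanism is told $R$ and $V$. The means are unrestricted.

> **Question 1.** Can a private mechanism that reuses one sample reproduce the law of (1) for every $P$ and every admissible analyst?

**Contribution 1: Simulation of the population oracle.** It can, in polynomial time, with
$$\sigma=\widetilde O\Big(\frac V{\sqrt n}+\frac{R\sqrt T}{n\varepsilon}\Big)\tag{3}$$
(Theorem 3.1). The first term is the Cramér–Rao scale. The second is the noise that the Gaussian mechanism already uses for privacy.

To our knowledge, this is new even for one query. For comparison, a noisy empirical mean of $\mathcal N(\mu,\Sigma)$ data has covariance $\sigma^2I+\Sigma/n$. Its law reveals $\Sigma$ unless $\sigma\gtrsim d^{1/4}V/\sqrt n$.

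Table 1 compares our guarantee with earlier ones for adaptive queries.

**Table 1.** $T$ adaptive queries with values in $[0,1]$ and constant $\varepsilon$, omitting logarithms.

| Result | What is controlled | Error per answer | Data |
|---|---|---|---|
| Bassily et al. (2016) | largest error | $T^{1/4}/\sqrt n$ | arbitrary |
| Gribelyuk et al. (2026) | largest error | $1/\sqrt n+\sqrt T/n$ | arbitrary |
| Data fission (Leiner et al., 2025) | joint law of the errors | $V/\sqrt n$ | Gaussian instead of bounded, with known covariance |
| **This paper** | **joint law of the errors** | $V/\sqrt n+\sqrt T/n$ | **arbitrary** |

> **Question 2.** What is the smallest noise level at which the oracle can be simulated?

**Contribution 2: A matching lower bound.** The rate (3) is optimal up to logarithms whenever $R/\sqrt d\le V\le R\sqrt T$ (Theorem 3.5). This range runs from uncorrelated isotropic queries to a single scalar query asked $T$ times.

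> **Question 3.** Can a private learning algorithm behave as though it had infinitely many users?

**Contribution 3: Population dynamics from reused users.** Every first-order method has a private implementation whose trajectory follows the corresponding noisy population dynamics, up to total variation $\beta$ (Theorem 4.1). This needs no convexity or smoothness, and the gradient moments need only be bounded at each point separately. Guarantees for the population dynamics then transfer without a generalization argument.

The main text explains the arguments, and Appendices B and C prove every result.

### 1.2 Challenges and techniques

**Cancelling an unknown error.** A normal approximation of the sample mean requires $n$ to grow polynomially with $dT$. We instead build a Markov chain that leaves $\mathcal N(\mu,I)$ invariant, up to a negligible error, for every data distribution. Each step reads one pair of users and tilts the law of an auxiliary velocity. The tilt is *linear* in the data, so only the mean survives averaging. This principle comes from subsampled piecewise-deterministic samplers, especially the Boomerang sampler (Bierkens et al., 2020).

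**Answering online.** The chain lives in $\mathbb R^{dT}$, but its first $d$ coordinates must finish their whole trajectory before the second query exists. The reflections used by existing samplers couple all coordinates. We replace them with a triangular (Knothe–Rosenblatt) transport, in which each coordinate depends only on earlier ones.

**Forgetting the start.** We cannot start the chain in its invariant law, so we prove that it contracts. Bounding the nonlinear terms one step at a time would give the trace of the covariance in place of $V^2$. We obtain the operator norm through a dyadic decomposition, in the style of Rademacher and Menshov, over both coordinates and steps. The same estimate gives privacy.

## 2 Preliminaries

A mechanism is $(\varepsilon,\delta)$-user-level DP if, for every analyst, all datasets $X,X'$ that differ in one record, and every set $A$ of transcripts,
$$\Pr\nolimits_X(A)\le e^\varepsilon\Pr\nolimits_{X'}(A)+\delta.$$
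Privacy must hold for arbitrary data and queries. A mechanism *$\beta$-simulates* (1) if, for every $P$ and every admissible analyst, its transcript on $X\sim P^n$ is within total variation (TV) distance $\beta$ of the oracle's. By conditioning on its coins, we may take the analyst to be deterministic.

Let $0<\varepsilon\le1$ and $0<\delta,\beta<1/2$. Put
$$K=dT,\qquad \Lambda=\big\lceil C_0\log\big(nK/(\varepsilon\delta\beta)\big)\big\rceil,$$
where $C_0$ is a large universal constant. Other universal constants $c,C$ do not depend on $C_0$. A quantity is *negligible* if it is at most $(nK\Lambda)^Ce^{-c\Lambda}$, which is less than $\min\{\delta,\beta\}$. The notation $\widetilde O$ hides powers of $\Lambda$.

Unmarked norms are Euclidean or operator norms. We write $\circ$ for the entrywise product and $\Pi_r$ for projection onto the centered ball of radius $r$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A *dyadic interval* is a set of integers $(a2^\ell,(a+1)2^\ell]$.

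## 3 Simulating the Gaussian population oracle

### 3.1 Upper bound: a causal Hamiltonian sampler

**The kick.** By the implicit function theorem, the equation
$$\int_0^\psi\exp\big((p+a\psi)u-au^2/2\big)\,du=1\tag{4}$$
defines a smooth function $\psi(p,a)$ near the origin, with $\psi(0,0)=1$. Fix a small universal $c_0\le1/4$ and a smooth function $H:\mathbb R^4\to[0,2]$, supported in $[-1,1]^4$, such that
$$H(S,p,a,Q)=\frac1{1+S}\,\psi\Big(\frac p{1+S},\frac a{(1+S)^2}\Big)\quad\text{on }[-c_0,c_0]^4.$$

For $b\in\mathbb R^K$, the *kick by $b$* sends $v\in\mathbb R^K$ to $v'=v+b\circ\omega$. It is computed for $s=1,\dots,K$ in order, starting from $S_0=Q_0=0$:
$$\omega_s=H\big(S_{s-1},\,b_sv_s,\,b_s^2,\,2\Lambda Q_{s-1}\big),\qquad S_s=\sum_{l\le s}b_lv'_l,\qquad Q_s=\sum_{\text{dyadic }I\subseteq[s]}\Big(\sum_{l\in I}b_lv'_l\Big)^2.$$
The kick is *causal*: $v'_s$ depends only on the first $s$ coordinates of $b$ and $v$. It is designed to multiply the standard Gaussian density by $1+\langle b,v'\rangle$. The variable $Q_s$ switches it off on atypical inputs.

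> **Algorithm 1: Private simulation of (1).**
>
> Rescale the queries, together with $R$ and $V$, so that $\sigma=\sqrt2$. Set $r=2\Lambda R$, $M=\lfloor n/(2\Lambda)\rfloor$, $N=\Lambda M$ and $h=\pi/(2M)$. Draw independent exponential angles $\theta_1,\dots,\theta_N$ with mean $h$, and a threshold $2+\operatorname{Lap}(1/(25\Lambda))$. On query $q_t$:
>
> 1. **Weights.** For each user $l$, let $n_l=\#\{l':\|q_t(x_l)-q_t(x_{l'})\|\le r\}$ and $p_l=(3n_l/n-2)_+$.
> 2. **Differences.** For $j\le N$, let $b_{j,t}=h\,\Pi_r\big(q_t(x_{2j-1})-q_t(x_{2j})\big)$. Let $B_t$ be the $N\times dt$ matrix with rows $(b_{j,1},\dots,b_{j,t})$.
> 3. **Test.** Add $\operatorname{Lap}(2/(25\Lambda))$ to the score $\max\{\Lambda^2\|B_t\|,\ 6-\frac6n\sum_lp_l\}$. Halt if the result reaches the threshold.
> 4. **Centers.** Let $\bar c=\sum_lp_lq_t(x_l)/\sum_lp_l$, or $0$ if all weights vanish. Let $c_{j,t}=\bar c+p_{2j}(q_t(x_{2j})-\bar c)$. Set $y=\bar c$.
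> 5. **Steps.** For $j=1,\dots,N$:
>    - If $M$ divides $j-1$, draw a new velocity $v\sim\mathcal N(0,I_d)$.
>    - Apply to $v$ the next $d$ coordinates of the kick by $b_j=(b_{j,1},b_{j,2},\dots)$. Each $j$ keeps its own running sums from earlier queries.
>    - Rotate: $y+\mathrm iv\leftarrow c_{j,t}+e^{-\mathrm i\theta_j}(y+\mathrm iv-c_{j,t})$.
> 6. **Release** $a_t=y+\mathcal N(0,I_d)$.

Fix a list of queries. By causality, Algorithm 1 computes the same values as $N$ successive steps on a stacked state $z=y+\mathrm iv\in\mathbb C^K$. Step $j$ has *inputs* $b_j$, $c_j=(c_{j,1},\dots,c_{j,T})$ and $\theta_j$. We call the $M$ steps following a velocity draw a *period*, and write $B=B_T$.

**Theorem 3.1 (Simulation upper bound).** *Suppose that*
$$n\ge\frac{\Lambda^3}\varepsilon,\qquad\sigma\ge\Lambda^6\Big(\frac V{\sqrt n}+\frac{R\sqrt T}{n\varepsilon}\Big).$$
*Then Algorithm 1 is $(\varepsilon,\delta)$-user-level DP and $\beta$-simulates (1).*

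**Proof overview.** Truncation reduces the simulation claim to *bounded* analysts. After rescaling, such an analyst always asks queries whose range has diameter at most $r$ and whose joint covariance is at most $4n\Lambda^{-12}I$. For these queries all weights equal one, so $c_{j,t}=q_t(x_{2j})$.

The *Gaussian source* answers $q_t$ with $\mu_t+g_t+\mathrm ig'_t$, where $g_t,g'_t$ are independent standard Gaussians. The *ideal run* is Algorithm 1 with the test removed and with each initial state taken from this source.

**Step 1: One step preserves the source.**

**Lemma 3.2 (Invariance).** *Pass the Gaussian source through one kick and rotation, with $b=h(q(x)-q(x'))$, center $q(x')$, and a hidden exponential angle of mean $h$. Here $q$ denotes the stacked queries. Let $\mathsf K_{x,x'}$ be the law of the outputs seen by a bounded analyst, and let $\mathsf G$ be their law without the step. For a negligible $\eta$:*

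*(a) $\operatorname{TV}\big(\mathbb E_{(x,x')\sim P^2}\mathsf K_{x,x'},\ \mathsf G\big)\le\eta$.*

*(b) $\mathsf K_{x,x'}(A)\le6\,\mathsf G(A)+\eta$ for all $x,x'$ and all events $A$.*

The later steps can be regarded as part of the analyst. Part (a) therefore lets us delete the steps of the ideal run one at a time, until only (1) remains.

**Step 2: The data matrix stays small.** The queries depend on every row of $B$, so the rows are not independent. Part (b) substitutes for independence.

**Lemma 3.3 (Spectral bound).** *In the ideal run against a bounded analyst, $\|B\|\le\Lambda^{-2}$ except with negligible probability.*

**Step 3: A small data matrix gives contraction.**

**Lemma 3.4 (Stability).** *Suppose $\|B\|\le3\Lambda^{-2}$. Apply the same consecutive steps from one period, with total angle $\Theta$, to two arbitrary states. Their differences $\Delta$ before and $\Delta'$ after these steps satisfy*
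$$\|\Delta'-e^{-\mathrm i\Theta}\Delta\|\le\|\Delta\|/4.$$

A full period has $\Theta\approx\pi/2$. It turns a difference in position into a difference in velocity, which the next draw erases. The real run thus converges to the ideal one. The lemma also shows that the effect of one user is never amplified much, so the noise in line 6 gives privacy.

**Runtime.** Each query takes $n$ evaluations of $q_t$, $\widetilde O(n^2d)$ arithmetic operations, and one top-eigenvalue computation for the $N\times N$ matrix $B_tB_t^\top$. We use real arithmetic and count an evaluation of the fixed function $H$ as one operation.

### 3.2 Matching lower bound

**Theorem 3.5 (Simulation lower bound).** *Let $R/\sqrt d\le V\le R\sqrt T$, $\beta\le1/20$ and $\delta\le c\varepsilon^2/K$. If an $(\varepsilon,\delta)$-DP mechanism $\beta$-simulates (1), even just for nonadaptive $(R,V)$-admissible analysts, then*
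$$\sigma\ge c\Big(\frac V{\sqrt n}+\frac{R\sqrt T}{n\varepsilon}\Big).$$

**Proof overview.** Repeating one query and applying a two-point test gives the first term. For the second, a simulator is in particular a private mean estimator in dimension $K$, so known fingerprinting bounds apply.

## 4 User-level estimation and optimization

Now let each record consist of $m$ independent observations from a distribution $\mathcal D$.

**Mean estimation.** Suppose that an observation lies within distance $G$ of its mean $\mu$ and has covariance at most $\nu^2I$. Apply Theorem 3.1 to the user averages with $T=1$. The resulting private estimate is within TV distance $\beta$ of
$$\mathcal N(\mu,\sigma^2I_d),\qquad\sigma=\widetilde O\Big(\frac\nu{\sqrt{nm}}+\frac G{n\varepsilon\sqrt m}\Big).$$
Every test or confidence region for a Gaussian mean can then be used, at its nominal level up to $\beta$. For $\nu=1$ and $G=\widetilde O(\sqrt d)$, the Euclidean error is $\widetilde O\big(\sqrt{d/(nm)}+d/(n\varepsilon\sqrt m)\big)$. This is the optimal light-tailed rate (Agarwal et al., 2025; Lowy, 2026).

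**Optimization.** Let $F(w)=\mathbb E_{\xi\sim\mathcal D}f(w,\xi)$. For some $k\ge2$, assume
$$\sup_w\ \mathbb E\|\nabla f(w,\xi)\|^j\le G_j^j\qquad\text{for }j\in\{2,k\}.\tag{5}$$
This is weaker than the assumption of Lowy (2026), where the supremum is inside the expectation. For a clipping radius $\tau$, put
$$g_\tau(w)=\mathbb E\,\Pi_\tau\nabla f(w,\xi),\qquad\nu^2=\sup_w\big\|\operatorname{Cov}\big(\Pi_\tau\nabla f(w,\xi)\big)\big\|.$$
Any public upper bound may be used in place of $\nu$.

**Theorem 4.1 (Population dynamics).** *Assume (5), $n\ge\Lambda^3/\varepsilon$, and*
$$\sigma\ge C\Lambda^6\sqrt T\Big(\frac\nu{\sqrt{nm}}+\frac{G_2}{n\varepsilon\sqrt m}+\frac\tau{nm\varepsilon}\Big).$$
*Consider any method that adaptively chooses $w_1,\dots,w_T$ and receives $g_\tau(w_t)+\mathcal N(0,\sigma^2I_d)$ at step $t$. It has an $(\varepsilon,\delta)$-user-level DP implementation on $n$ users whose entire trajectory has the same law, up to TV distance $\beta$.*

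The last two terms are the usual privacy calibration for concentrated user gradients. They dominate once the effective rank $G_2^2/\nu^2$ is at least $n\varepsilon^2$.

We give two applications. Write
$$\mathcal E_{n,m}=\frac{G_2}{\sqrt{nm}}+\frac{G_2\sqrt d}{n\varepsilon\sqrt m}+\min_{j\in\{2,k\}}G_j\Big(\frac{\sqrt d}{nm\varepsilon}\Big)^{1-1/j}$$
for the optimal rate found by Lowy (2026).

**Corollary 4.2.**

*(a) Suppose that $\|\nabla f\|\le G$. Then $T$ steps of the Langevin chain $w_{t+1}=w_t-\eta\nabla F(w_t)+\mathcal N(0,2\eta I_d)$ can be privately simulated to TV distance $\beta$ with*
$$n=\widetilde O\Big(\frac{\nu^2\eta T}m+\frac{G\sqrt{\eta T}}{\varepsilon\sqrt m}+\frac1\varepsilon\Big)$$
*users.*

*(b) Suppose that the losses are convex, the domain is closed and convex with diameter $D$, and (5) holds. With $n\ge\widetilde\Omega(1/\varepsilon)$ users and a suitable $\tau$, private projected gradient descent has expected excess population risk*
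$$\widetilde O\Big(D\,\mathcal E_{n,m}+D\nu\sqrt{\frac d{nm}}\Big).$$

Part (a) allows nonconvex losses. It depends on the step size essentially only through the elapsed time $\eta T$. Part (b) attains the optimal rate under the weaker assumption (5) whenever $G_2^2/\nu^2\ge\min\{d,n\varepsilon^2\}$. At lower effective rank the extra term can dominate, and we do not recover that rate.

## 5 Conclusion

A private mechanism with a finite sample can act as a Gaussian oracle for the population. Up to logarithms, (3) is the least noise at which this is possible.

Three limitations remain. The factor $\Lambda^6$ is far from practical. The mechanism needs valid bounds $R$ and $V$ for simulation, though not for privacy. With heavy tails, the simulated oracle is centered at the clipped population gradient.

**AI use statement.** An AI system produced this paper, including its proofs. It reports no experiments.

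## References

- Agarwal, Kamath, Majid, Mouzakis, Silver and Ullman (2025). Private mean estimation with person-level differential privacy. *SODA*.
- Ahlswede and Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*.
- Asi and Liu (2024). User-level differentially private stochastic convex optimization: efficient algorithms with optimal rates. *AISTATS*.
- Bassily, Nissim, Smith, Steinke, Stemmer and Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Bierkens, Fearnhead and Roberts (2019). The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*
- Bierkens, Grazzi, Kamatani and Roberts (2020). The Boomerang sampler. *ICML*.
- Bouchard-Côté, Vollmer and Doucet (2018). The bouncy particle sampler. *JASA*.
- Chen, Chewi, Daskalakis and Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. Preprint.
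- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Dwork and Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu and Zhou (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- Kamath, Li, Singhal and Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
- Leiner, Duan, Wasserman and Ramdas (2025). Data fission: splitting a single data point. *JASA*.
- Lowy (2026). Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Steinke and Ullman (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.
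- Tsfadia, Cohen, Kaplan, Mansour and Stemmer (2022). FriendlyCore: practical differentially private aggregation. *ICML*.

# Appendix

## A Additional comparisons

**Adaptive data analysis.** Dwork et al. (2015) and Bassily et al. (2016) used privacy to bound overfitting. Gribelyuk et al. (2026) reweight the sample to answer $T$ queries to accuracy $\alpha$ from $\widetilde O(\sqrt T/\alpha+1/\alpha^2)$ samples, matching the lower bound of Steinke and Ullman (2015). Our multipliers $\omega_s\approx1/(1+S_{s-1})$ are inverse likelihood ratios and resemble their reference weights.

Those works bound the size of the errors, whereas we determine their joint law. Their error is smaller for strongly correlated queries. Theorem 3.5 shows that independent Gaussian errors of that size are impossible there.

**Data fission.** A Gaussian observation with known covariance can be split into independent Gaussian pieces (Leiner et al., 2025). Splitting repeatedly implements (1) for linear queries. Theorem 3.1 removes both assumptions on the data.

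**Sampling with stochastic gradients.** Exact invariance under subsampling is due to Bouchard-Côté et al. (2018) and Bierkens et al. (2019, 2020). Chen et al. (2026) obtain high-accuracy samplers from stochastic gradients. These methods address a fixed target, which corresponds to $T=1$. As far as we know, they do not give privacy or the operator-norm dependence in (3).

**Centers.** The weights in Algorithm 1 follow FriendlyCore (Tsfadia et al., 2022). Pairing that filter with AboveThreshold follows Asi and Liu (2024). Keeping the center unreleased follows Lowy (2026).

## B Proofs for Section 3

### B.1 Parameters and a Gaussian comparison

After rescaling, the hypotheses of Theorem 3.1 give
$$\frac1n\le h\le\frac{7\Lambda}n,\qquad\rho:=hr\sqrt T\le20\varepsilon\Lambda^{-4},\qquad r\sqrt T\le n,\qquad V\le\sqrt{2n}\,\Lambda^{-6}.$$
Every row of $B$ has norm at most $\rho$.

Call the angles *regular* if each is at most $\Lambda h$ and the total angle of each period is within $1/4$ of $\pi/2$. Since $M\ge\Lambda^2/4$, exponential tail bounds show that regularity fails with negligible probability.

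**Fact B.1.** *Two procedures release $u_t+g_t$ and $u'_t+g_t$, respectively. The $g_t$ are independent standard Gaussians, and $u_t,u'_t$ are functions of the earlier releases. Suppose that $\sum_t\|u_t-u_t'\|^2\le\Delta^2$ on every history. Then the transcripts have TV distance at most $\Delta$, and every event $A$ satisfies*
$$\Pr(A)\le e^{\Delta^2/2+\Delta\sqrt{2\Lambda}}\Pr{}'(A)+e^{-\Lambda}.$$

*Proof.* The log-likelihood ratio is $\sum_t\langle u_t-u'_t,g_t\rangle+\frac12\sum_t\|u_t-u'_t\|^2$. Its mean is at most $\Delta^2/2$, and its first sum is $\Delta$-subgaussian. Apply Pinsker's inequality and the Chernoff bound. ∎

We use two norms on real or complex sequences of length $K$. With the convention $f_0=0$, define
$$\|u\|_{\rm dy}^2=\sum_{\text{dyadic }I\subseteq[K]}\Big|\sum_{s\in I}u_s\Big|^2,\qquad\|f\|_{\rm var}^2=\max_{0=s_0<s_1<\dots\le K}\ \sum_l|f_{s_l}-f_{s_{l-1}}|^2.$$
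There are at most $\Lambda$ dyadic lengths in $[K]$ or in $[N]$. Every prefix is a disjoint union of at most $\Lambda$ dyadic intervals, and every interval is a disjoint union of at most $2\Lambda$. Writing $\Sigma u$ for the partial sums of $u$, we therefore have
$$\|\Sigma u\|_\infty\le\|\Sigma u\|_{\rm var}\le\sqrt{2\Lambda}\|u\|_{\rm dy},\qquad\tfrac12\|u\|_{\rm var}\le\|u\|\le\|u\|_{\rm dy}\le\sqrt\Lambda\|u\|_1.\tag{6}$$
The product rule for increments also gives $\|f\circ g\|_{\rm var}\le2\|f\|_{\rm var}\|g\|_{\rm var}$.

### B.2 Proof of Lemma 3.2

Fix $x,x'$ and the angle $\theta$. An output sequence $z\in\mathbb C^K$ determines the queries. It therefore determines the stacked mean $\mu$, the center $c=q(x')$, and $b=h(q(x)-c)$. The state just before the rotation is
$$z_\theta=y_\theta+\mathrm iv_\theta=c+e^{\mathrm i\theta}(z-c).$$
Put $\gamma_\theta(z)=(2\pi)^{-K}\exp(-\|z_\theta-\mu\|^2/2)$. Multiplying conditional densities shows that $\gamma_\theta$ is the density of the outputs when the kick is omitted. In particular, $\gamma_0$ is the density of $\mathsf G$. Define the event
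$$\mathcal A=\big\{2\Lambda\|b\circ v_\theta\|_{\rm dy}^2\le c_0^2/4\big\}.$$

**The kick tilts the density.** We claim that the law of the outputs, with the kick included, dominates the measure with density
$$\mathbf 1_{\mathcal A}\,\big(1+\langle b,v_\theta\rangle\big)\,\gamma_\theta.\tag{7}$$

Consider coordinate $s$, and condition on a past with $2\Lambda Q_{s-1}\le c_0^2/4$. By (6), $|S_{s-1}|\le c_0/2$. The value $b_s$ is determined by the past, and the incoming $v_s$ is standard Gaussian. Put $\kappa=b_s/(1+S_{s-1})$.

If $|b_sv_s|\le c_0$, the kick outputs $v'_s=v_s+\kappa\psi(\kappa v_s,\kappa^2)$. A change of variables and (4) give
$$\Phi(v'_s)-\Phi(v_s)=\kappa\varphi(v'_s)\int_0^\psi e^{\kappa v'_su-\kappa^2u^2/2}\,du=\kappa\varphi(v'_s).$$
Thus $\Phi(v_s)=(\Phi-\kappa\varphi)(v'_s)$. The derivative of $\Phi-\kappa\varphi$ at $u$ is $(1+\kappa u)\varphi(u)$.

We have $|b_sv'_s-b_sv_s|\le2\rho^2\le c_0/2$. So the image of $\{|b_sv_s|\le c_0\}$ contains $\{|b_su|\le c_0/2\}$ and lies in the region where this derivative is positive. Hence the conditional law of $v'_s$ dominates
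$$\mathbf 1\{|b_su|\le c_0/2\}\,(1+\kappa u)\varphi(u)\,du.$$
Finally, $1+\kappa v'_s=(1+S_s)/(1+S_{s-1})$. On $\mathcal A$, the conditions used above hold for every $s$, and these factors telescope to $1+\langle b,v_\theta\rangle$. This proves the claim.

**The rotation removes the tilt.** Fix $z$. The norm $\|z_\theta-c\|$ does not depend on $\theta$, and $\frac d{d\theta}y_\theta=-v_\theta$. Therefore $\frac d{d\theta}\gamma_\theta=-\langle\mu-c,v_\theta\rangle\gamma_\theta$. Since $\mathbb E_xb=h(\mu-c)$,
$$\mathbb E_{x,\theta}\big[(1+\langle b,v_\theta\rangle)\gamma_\theta\big]=-\int_0^\infty\frac d{d\theta}\big(e^{-\theta/h}\gamma_\theta\big)\,d\theta=\gamma_0.\tag{8}$$

**The event $\mathcal A$ is likely.** Under $\gamma_\theta$, the coordinates of $v_\theta$ are independent standard Gaussians, and $b$ is predictable with $\|b\|\le\rho$. So $\langle b,v_\theta\rangle$ has mean zero and second moment at most $\rho^2$.

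Fix one dyadic length. For each interval $I$ of that length, let $u_I=\sum_{s\in I}b_sv_{\theta,s}$, and let $\zeta_I$ be an independent standard Gaussian. The exponential martingale, applied conditionally on $\zeta$, gives
$$\mathbb E\exp\Big(\frac{\sum_Iu_I^2}{4\rho^2}\Big)=\mathbb E\exp\Big(\frac{\sum_I\zeta_Iu_I}{\sqrt2\,\rho}\Big)\le\mathbb E\exp\Big(\max_I\frac{\zeta_I^2}4\Big)\le\sqrt2K.$$
Apply Markov's inequality and sum over the lengths. Except with probability $2K\Lambda e^{-\Lambda}$, we get $\|b\circ v_\theta\|_{\rm dy}^2\le4\rho^2\Lambda^2$, which implies $\mathcal A$. By Cauchy–Schwarz,
$$\int_{\mathcal A^c}|1+\langle b,v_\theta\rangle|\,\gamma_\theta\le\eta_0\tag{9}$$
for a negligible $\eta_0$ that does not depend on $x,x',\theta$.

**Conclusion.** By (7)–(9), every event $A$ satisfies $\mathbb E\,\mathsf K_{x,x'}(A)\ge\mathsf G(A)-\eta_0$. This proves (a).

For (b), the measure (7) is at most $2\gamma_\theta$ and has mass at least $1-\eta_0$. So, given $\theta$, the probability of $A$ is at most $2\gamma_\theta(A)+\eta_0$. The rotation moves the mean of each block by at most $\theta r$. If $\theta\le\Lambda h$, Fact B.1 with $\Delta=\Lambda\rho$ gives $\gamma_\theta(A)\le e\,\mathsf G(A)+e^{-\Lambda}$. Larger angles have probability $e^{-\Lambda}$. ∎

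### B.3 Proof of Lemma 3.3

We use a truncated form of the matrix potential of Ahlswede and Winter (2002). Put
$$\lambda=\Lambda^6,\qquad A_j=\lambda\sum_{l>j}b_lb_l^\top,\qquad\Psi(A)=\min\{1,e^{-\Lambda}\operatorname{tr}e^A\}.$$
Let $\mathcal H_j$ be the ideal run with steps $1,\dots,j$ deleted, and let $e_j=\mathbb E_{\mathcal H_j}\Psi(A_j)$. Then $e_N\le Ke^{-\Lambda}$.

Redrawing the velocity does not change the law of the Gaussian source. Moreover, the steps after $j$, their records, the final noise and the analyst together form a bounded analyst. So Lemma 3.2 compares $\mathcal H_{j-1}$ with $\mathcal H_j$, and $A_j$ is a function of this combined analyst's view.

Since $\lambda\rho^2\le1$, we have $e^{\lambda b_jb_j^\top}\preceq I+2\lambda b_jb_j^\top$. Put $W=e^{A_j}/\operatorname{tr}e^{A_j}$. The Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ gives
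$$\Psi(A_{j-1})\le\Psi(A_j)+\min\{1,\ 2\lambda\Psi(A_j)\,b_j^\top Wb_j\}.$$
Take expectations under $\mathcal H_{j-1}$. Apply Lemma 3.2(a) to the first term and Lemma 3.2(b) to the second. Under $\mathcal H_j$, the $j$th pair of records is independent of the view, so $\mathbb E[b_jb_j^\top\mid\text{view}]\preceq8h^2n\Lambda^{-12}I$. Hence
$$e_{j-1}\le(1+96h^2n\Lambda^{-6})\,e_j+2\eta.$$
Because $Nh^2n\le49\Lambda^2$, this yields $e_0\le2(Ke^{-\Lambda}+2N\eta)$, which is negligible. Whenever $\|B\|>\Lambda^{-2}$, we have $\|A_0\|>\Lambda^2$ and so $\Psi(A_0)=1$. ∎

### B.4 Proof of Lemma 3.4

**The multipliers are Lipschitz.** We first show that, for $\|b\|\le\rho$ and all $v,\tilde v$,
$$\|\omega(v)-\omega(\tilde v)\|_{\rm var}\le C\sqrt\Lambda\,\|b\circ(v-\tilde v)\|_{\rm dy}.\tag{10}$$
The kick is smooth, so it suffices to bound its derivative in a direction $\dot v$. Let $\chi_s=(S_{s-1},b_sv_s,b_s^2,2\Lambda Q_{s-1})$. Then
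$$\dot\omega_s=\partial_1H(\chi_s)\,\dot S_{s-1}+\partial_2H(\chi_s)\,b_s\dot v_s+\partial_4H(\chi_s)\,2\Lambda\dot Q_{s-1}.$$

Let $s^*$ be the largest $s\le K$ with $2\Lambda Q_{s-1}\le1$. Since $Q$ is nondecreasing, $\nabla H(\chi_s)=0$ for $s>s^*$. On the range $1\le s<s^*$, each coordinate of $\chi_s$ has var-norm $O(1)$:

- For $S_{s-1}$, this follows from (6) and $2\Lambda Q_{s^*-1}\le1$.
- The sequences $b_sv_s=b_sv'_s-b_s^2\omega_s$ and $b_s^2$ have Euclidean norm $O(1)$.
- The sequence $2\Lambda Q_{s-1}$ is monotone and at most one.

The function $\nabla H$ is bounded and Lipschitz, and the jumps at the ends of this range contribute $O(1)$. So each sequence $(\partial_lH(\chi_s))_{s\le K}$ has var-norm $O(1)$.

In the last term of $\dot\omega_s$, we may replace $\dot Q_{s-1}$ by $\dot Q_{\min\{s,s^*\}-1}$. By Cauchy–Schwarz, the absolute increments of this stopped sequence sum to at most
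$$2\sqrt{Q_{s^*-1}}\,\|b\circ\dot v'\|_{\rm dy}\le\sqrt{2/\Lambda}\,\|b\circ\dot v'\|_{\rm dy}.$$
Combining these bounds with (6) and the product inequality gives
$$\|\dot\omega\|_{\rm var}\le C\sqrt\Lambda\big(\|b\circ\dot v'\|_{\rm dy}+\|b\circ\dot v\|_{\rm dy}\big).$$
Since $\dot v'=\dot v+b\circ\dot\omega$, (6) also gives
$$\|b\circ\dot v'\|_{\rm dy}\le\|b\circ\dot v\|_{\rm dy}+\sqrt\Lambda\,\rho^2\|\dot\omega\|_{\rm var}.$$
As $C\Lambda\rho^2\le1/2$, the last term can be absorbed. This proves (10).

**Two operator-norm estimates.** For all $g,f_j\in\mathbb C^K$ and every set $J$ of steps,
$$\sum_j\|b_j\circ g\|_{\rm dy}^2\le\Lambda\|B\|^2\|g\|^2,\qquad\Big\|\sum_{j\in J}b_j\circ f_j\Big\|^2\le\Lambda^2\|B\|^2\sum_{j\in J}\|f_j\|_{\rm var}^2.\tag{11}$$
The first sum equals $\sum_I\|B(g\circ\mathbf 1_I)\|^2$, and each coordinate lies in at most $\Lambda$ dyadic intervals. This proves the first bound.

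For the second, let $f(I)\in\mathbb C^N$ have as its $j$th entry the increment of $f_j$ over $I$, with zeros outside $J$. Decomposing $[s]$ into dyadic intervals gives
$$\Big|\sum_{j\in J}(b_j)_s(f_j)_s\Big|^2\le\Lambda\sum_{\text{dyadic }I}\big|(B^\top f(I))_s\big|^2.$$
Now sum over $s$. For each dyadic length, $\sum_I\|f(I)\|^2\le\sum_{j\in J}\|f_j\|_{\rm var}^2$, and the second bound follows.

**Closing the estimate.** Renumber the steps under consideration as $1,\dots,\ell$. Let $\Delta_j$ be the difference of the two states after step $j$, and put $Z_j=e^{\mathrm i(\theta_1+\dots+\theta_j)}\Delta_j$. Let $f_j$ be the difference of the two multiplier sequences at step $j$. The centers cancel, so
$$Z_j=Z_{j-1}+\zeta_j\,b_j\circ f_j$$
for complex scalars with $|\zeta_j|=1$.

Put $U=\sum_j\|f_j\|_{\rm var}^2$ and $D_J=\sum_{j\in J}\zeta_jb_j\circ f_j$. The velocity difference entering step $j$ is $\operatorname{Im}\Delta_{j-1}$, so (10) gives
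$$U\le C\Lambda\sum_j\|b_j\circ Z_{j-1}\|_{\rm dy}^2.$$
Each $Z_{j-1}$ equals $Z_0$ plus at most $\Lambda$ vectors $D_J$ with $J$ dyadic. Applying Cauchy–Schwarz and then both parts of (11), we get
$$U\le C\Lambda^3\|B\|^2\Big(\|Z_0\|^2+\sum_{\text{dyadic }J\subseteq[\ell]}\|D_J\|^2\Big)\le C\Lambda^3\|B\|^2\big(\|Z_0\|^2+\Lambda^3\|B\|^2U\big).$$
Since $\Lambda^3\|B\|^2\le9/\Lambda$ and $\Lambda$ is large, $U\le\|Z_0\|^2$. One more use of (11) gives
$$\|Z_\ell-Z_0\|\le\Lambda\|B\|\sqrt U\le\|Z_0\|/4.\qquad∎$$

**Consequence.** Suppose that the angles are regular. Two runs with the same velocity draws begin each period with a real difference, and $|\cos\Theta|\le1/4$ for a full period. When the runs share their inputs, Lemma 3.4 therefore gives:

$(\ast)$ *Each full period at least halves the difference in position. A difference introduced at any step changes the final position by at most $5/4$ times its norm.*

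By causality, $(\ast)$ holds for the first $t$ queries whenever $\|B_t\|\le3\Lambda^{-2}$.

### B.5 Proof of Theorem 3.1: privacy

Fix neighboring datasets, and use primes for quantities computed on the second. We prove the privacy inequality with a negligible additive term.

**The test.** For a fixed query, each unchanged user has $|p_l-p'_l|\le3/n$. At most one row of $B_t$ changes, by at most $2\rho$. The score therefore has sensitivity at most
$$\max\{2\rho\Lambda^2,\ 24/n\}\le\frac{\varepsilon}{100\Lambda}.$$
For scores of sensitivity $\Delta$, AboveThreshold with Laplace scales $2\Delta/\varepsilon'$ and $4\Delta/\varepsilon'$ is $\varepsilon'$-DP (Dwork and Roth, 2014, Theorem 3.23). So our test is $\varepsilon/2$-DP.

Except with negligible probability, every Laplace variable has absolute value at most $1/4$. In that case, each answered query has score at most $3$ on both datasets.

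**The centers.** Consider a query with both scores at most $3$, so that both weight sums are at least $n/2$. Write $q_l=q_t(x_l)$.

A point with positive weight has more than $2n/3-1$ neighbors among the $n-1$ unchanged users. Any two such points, from either dataset, therefore share a neighbor and lie within $2r$ of each other. The identity
$$\Big(\sum_lp_l\Big)(\bar c-\bar c')=\sum_lp_l(q_l-\bar c')-\sum_lp'_l(q'_l-\bar c')$$
then gives $\|\bar c-\bar c'\|\le(6r+4r)/(n/2)=20r/n$.

If user $2j$ is unchanged, then
$$c_{j,t}-c'_{j,t}=(1-p_{2j})(\bar c-\bar c')+(p_{2j}-p'_{2j})(q_{2j}-\bar c'),$$
which has norm at most $26r/n$. For the changed user, the difference is at most $2r$.

**The final position.** Fix regular angles, the velocity draws, and a list of queries whose scores are at most $3$ on both datasets. Pass from the first run to the second by changing the initial position, then the inputs of step 1, then those of step 2, and so on.

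Two consecutive hybrids share all later inputs, so $(\ast)$ applies to them. The changes introduce the following differences:

- The initial position changes by at most $20r\sqrt T/n\le20\rho$.
- At most one kick changes, by at most $4\rho$.
- The rotations change by at most $\sum_j\theta_j\|c_j-c'_j\|\le15\Lambda\rho$ in total.

So the stacked final positions differ by at most $20\Lambda\rho\le400\varepsilon\Lambda^{-3}$.

**Composition.** Modify both executions by using $y=0$ from the first query at which either score exceeds $3$. This alters each transcript with negligible probability.

A modified execution can be generated in two stages. First produce all $T$ answers, ignoring the test. By Fact B.1, this stage is $(\varepsilon/2,e^{-\Lambda})$-indistinguishable between the two datasets. Then run the test on the resulting queries and truncate the transcript, at a further cost of $\varepsilon/2$. Undoing the modification and allowing irregular angles add only negligible terms. ∎

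### B.6 Proof of Theorem 3.1: simulation

**Bounded analysts.** By Lemma 3.2(a), the transcripts of $\mathcal H_0$ and $\mathcal H_N$ are within TV distance $N\eta$. The first is the ideal run. The second answers $\mu_t+\mathcal N(0,2I_d)$, so it is the oracle.

It remains to compare the real and ideal runs. Remove the test from the real run, and stop either run just before it answers a query with $\|B_t\|>\Lambda^{-2}$.

Condition on the data, the angles, the velocity draws and the source noise $g\in\mathbb R^K$. Except with negligible probability, the angles are regular and $\|g\|\le\sqrt K+\sqrt{2\Lambda}$. On any common list of queries, the initial positions differ by at most $r\sqrt T+\|g\|$. By $(\ast)$, the final positions differ by at most
$$2^{-\Lambda}\big(n+\sqrt K+\sqrt{2\Lambda}\big).$$
By Fact B.1, the two stopped runs have negligible TV distance, jointly with the data.

By Lemma 3.3, the ideal run stops with negligible probability, and hence so does the real run. When the real run does not stop, all its scores are at most $1$. The test then halts only if some Laplace variable exceeds $1/4$ in absolute value. So Algorithm 1 simulates (1) with negligible error against bounded analysts.

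**Admissible analysts.** For the analysis only, let $\bar q_t(x)=q_t(x)$ if $\|q_t(x)-\mu_t\|\le\Lambda R$, and $\bar q_t(x)=\mu_t$ otherwise. By (2),
$$\Pr(\bar q_t\ne q_t)\le e^{1-\Lambda},\qquad\mathbb E\|\bar q_t-q_t\|^2\le\Lambda^2R^2e^{1-\Lambda}.$$
The stacked query thus moves by a negligible amount in $L^2(P)$. So the truncated analyst is bounded. By Fact B.1, its oracle transcript is within negligible distance of the original one.

The runs of Algorithm 1 against the two analysts agree unless $\bar q_t(x_l)\ne q_t(x_l)$ for some $t$ and $l$. Fix $l$ and consider the truncated run. If the mechanism were given an independent copy in place of $x_l$, this event would have probability at most $Te^{1-\Lambda}$. By Section B.5, its true probability is at most $e$ times that, plus a negligible term. A union bound over $l$ completes the proof. ∎

### B.7 Proof of Theorem 3.5

**The statistical term.** Let $s=V/(2\sqrt T)\le R/2$. Take $x\sim\mathcal N(\vartheta,s^2)$, and let every query be $q_t(x)=xe_1$. This analyst is admissible, since $\mathbb Ee^{|g|/2}\le2e^{1/8}\le e$ for a standard Gaussian $g$.

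Compare $\vartheta=0$ with $\vartheta=s/(2\sqrt n)$. By Pinsker's inequality, the two samples have TV distance at most $1/4$. So the two oracle transcripts have distance at most $1/4+2\beta\le0.35$.

These transcripts are Gaussians with covariance $\sigma^2I$ whose means are $V/(4\sqrt n)$ apart. A separation of $\sigma$ already gives distance $2\Phi(1/2)-1>0.38$. Hence $\sigma\ge V/(4\sqrt n)$.

**The privacy term.** We use the Gaussian lower bound of Lowy (2026, Appendix B.2) with one sample per user, which builds on Kamath et al. (2019). It states the following. Suppose that $\delta\big(\sqrt K+\sqrt{\log(e/\delta)}\big)\le c\varepsilon$. Then, for every $(\varepsilon,\delta)$-DP estimator based on $n$ draws from $\mathcal N(\vartheta,s^2I_K)$, there is a $\vartheta$ at which the error exceeds $c'sK/(n\varepsilon)$ with probability greater than $1/3$. The hypothesis follows from $\delta\le c\varepsilon^2/K$ with a smaller constant.

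Take $s=R/(2\sqrt d)\le V$, and let $q_t$ be the $t$th block of $d$ coordinates. Gaussian concentration gives $\mathbb E\exp(\|q_t-\mu_t\|/R)\le e^{1/2+1/(8d)}\le e$, so this analyst is admissible.

By Markov's inequality, the simulated answers are within $3\sigma\sqrt K$ of $\vartheta$ with probability at least $8/9-\beta>2/3$. Therefore $3\sigma\sqrt K\ge c'sK/(n\varepsilon)$, which is $\sigma\ge c'R\sqrt T/(6n\varepsilon)$. ∎

## C Proofs for Section 4

We use the Bernstein inequality of Pinelis (1994). If $Y_i$ are independent centered vectors with $\|Y_i\|\le a$ and $\sum_i\mathbb E\|Y_i\|^2\le s^2$, then
$$\Pr\Big(\Big\|\sum_iY_i\Big\|>u\Big)\le2\exp\Big(-\frac{u^2}{2s^2+2au/3}\Big).$$
Integrating this bound shows that the sum satisfies the first condition in (2) with $R=C(s+a)$. For the mean estimation claim, we may thus take $R=CG/\sqrt m$ and $V=\nu/\sqrt m$.

**Proof of Theorem 4.1.** For a record $x=(\xi_1,\dots,\xi_m)$, use the query
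$$q_t(x)=\frac1m\sum_{i=1}^m\Pi_\tau\nabla f(w_t,\xi_i).$$
Its mean is $g_\tau(w_t)$. By the Bernstein inequality, we may take $R=C(G_2/\sqrt m+\tau/m)$. Each query has covariance at most $(\nu^2/m)I_d$. By Cauchy–Schwarz, the joint covariance is at most $(T\nu^2/m)I_K$. Both bounds hold for every sequence $w_1,\dots,w_T$, so the analyst is admissible and Theorem 3.1 applies. ∎

**Proof of Corollary 4.2.** For (a), take $\tau=G_2=G$, so that $g_\tau=\nabla F$. With $\sigma=\sqrt{2/\eta}$, the update $w_{t+1}=w_t-\eta a_t$ is the Langevin chain. Solving the conditions of Theorem 4.1 for $n$ gives the stated bound.

For (b), note that $\|g_\tau\|\le G_2$ and $\|g_\tau-\nabla F\|\le G_j^j/\tau^{j-1}$ for $j\in\{2,k\}$. Run projected gradient descent on the oracle with step size $D/\sqrt{T(G_2^2+d\sigma^2)}$. The oracle's noise is independent of the current iterate. So the usual telescoping of squared distances shows that the average iterate $\bar w$ satisfies
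$$\mathbb EF(\bar w)-\min F\le\frac{DG_j^j}{\tau^{j-1}}+D\sqrt{\frac{G_2^2+d\sigma^2}T}.$$

Choose the index $j$ that attains the minimum in $\mathcal E_{n,m}$. Set $\tau=G_j(nm\varepsilon/\sqrt d)^{1/j}$, $T=nm$ and $\beta=1/(4nm)$, and take the smallest $\sigma$ allowed by Theorem 4.1. The right side is then
$$\widetilde O\Big(D\,\mathcal E_{n,m}+D\nu\sqrt{\frac d{nm}}\Big).$$
Since $F$ is $G_2$-Lipschitz, replacing the oracle by its private simulation adds at most $\beta DG_2\le D\,\mathcal E_{n,m}$. ∎
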